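\documentclass[11pt]{article}

\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\def\Ex{\operatorname{\mathbb{E}}}
\def\Pr{\operatorname{\mathbb{P}}}
\def\R{\mathbb{R}}
\def\CC{\mathcal{C}}
\def\EE{\mathcal{E}}
\def\MM{\mathcal{M}}
\def\XX{\mathcal{X}}
\def\eps{\varepsilon}

\begin{document}

\title{Honest Confidence Bands for Stochastically Ordered Quantile Curves\\ and Their Optimal Width at Smooth Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
We construct confidence bands with guaranteed simultaneous coverage for any collection of isotonic quantile curves, from a single curve up to all of them, that is, stochastic order. For an equidistant design and a smooth, stochastically ordered family of distributions, we determine the smallest asymptotic supremum distance of an honest band from curves with positive slope, constant included, and we attain it without knowledge of the family. For i.i.d.\ errors with a continuous positive density, stochastic order brings no first-order gain at any quantile level if, and only if, the error distribution is bi-log-concave. In general the gain can be arbitrarily large, and at a power-type pole of the error density it can change the rate of convergence.

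\section{Introduction}

Consider independent responses $Y_1,\ldots,Y_n$, $n \ge 3$, observed at fixed points $X_1 \le \cdots \le X_n$ of a real interval $\XX$, where $Y_i$ has distribution function $F(\cdot\,|\,X_i)$. Random covariates are covered by conditioning. For a family $G = (G(\cdot\,|\,x))_{x\in\XX}$ of distribution functions and $u \in (0,1)$, a function $q$ is a $u$-quantile curve of $G$ if
\[
	G(q(x)- \,|\, x) \ \le \ u \ \le \ G(q(x) \,|\, x) \quad\text{for all } x \in \XX .
\]
Given a nonempty, relatively closed set $\Gamma \subset (0,1)$ of levels, let $\MM_\Gamma$ consist of all families which have an isotonic $u$-quantile curve for every $u \in \Gamma$. A band for a level $\gamma \in \Gamma$ is \emph{honest on $\MM_\Gamma$} if, for every $F \in \MM_\Gamma$, it covers each isotonic $\gamma$-quantile curve of $F$ with probability at least $1-\alpha$.

The bands of \citet{DJ04} and \citet{DL22} are honest on $\MM_{\{\gamma\}}$ and are built from signs of residuals. At the other extreme, $\MM_{(0,1)}$ consists of the stochastically ordered families, for which $G(y\,|\,x)$ is antitonic in $x$ for every $y$. (Note that $G(y\,|\,x) < u < G(y\,|\,x')$ forces $q(x) > y \ge q(x')$.) This is the model of isotonic distributional regression \citep{EM05,MD20,HZG21}, where estimation also proceeds one threshold or one level at a time; see \citet[Section~4]{H21} for the difficulties of inference in such models. Often the reasons to assume that one quantile curve is isotonic apply to all of them. We ask how much the other curves tell us about a given one, and how an honest band can use this information.

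In Section~\ref{sec:Construction} we construct bands which are honest on $\MM_\Gamma$, simultaneously for all levels, without further assumptions. In Section~\ref{sec:Asymptotics} the design is equidistant, and the true family is stochastically ordered with a continuously differentiable quantile function. Where the curves have positive slope, we derive a lower bound for weighted supremum distances between the curves and any honest band. Its local value is
\begin{equation}
\label{eq:intro}
	\Bigl( 2 \, e_\Gamma(x,\gamma) \, \frac{\gamma(1-\gamma) \, Q_\gamma'(x)}{f(Q_\gamma(x)\,|\,x)^2} \, \frac{\log n}{n} \Bigr)^{1/3} ,
\end{equation}
where $Q_\gamma$ is the true curve, $f$ is the conditional density, and $e_\Gamma(x,\gamma) \in (0,1]$ is determined by a quadratic variational problem. One of our bands attains \eqref{eq:intro} at each point. A second one attains the lower bound for the supremum exactly, provided that the quantile function is twice continuously differentiable.

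Since $e_{\{\gamma\}} = 1$, the number $e_\Gamma$ is the relative efficiency of the best band which uses isotonicity of $Q_\gamma$ only. We characterize when it equals one, and we compute it in closed form for the median in symmetric problems. For i.i.d.\ errors with a continuous positive density, $e_{(0,1)}(x,\cdot) \equiv 1$ turns out to be equivalent to bi-log-concavity of the error distribution, a shape constraint which \citet{DKW17} introduced for a different purpose. Section~\ref{sec:Examples} shows that the efficiency can be arbitrarily close to zero, already for mixtures of two Gaussians. There we also treat error densities of order $|t|^{p-1}$ near the quantile, where $p \in (0,1) \setminus \{1/2\}$. With $\rho_n := \log(n)/n$, the optimal rate is then $\rho_n^{1/(1+2p)}$ for finite $\Gamma$, but $\rho_n^{1/\max(3p,1+p)}$ under stochastic order. Our first band attains both rates without knowing $p$.

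The closest earlier result is due to \citet{D03}. For one isotonic curve in Gaussian white noise, he proved the lower bound corresponding to \eqref{eq:intro} with $e_\Gamma = 1$ and attained it pointwise. \citet{DMS24} extend that work to several covariates, and \citet{CLX13} obtain pointwise intervals which are optimal up to a constant at each monotone function. In these models the noise distribution is known, so there are no other levels to learn from. We borrow the scale-dependent critical values of \citet{DS01}, the use of many disjoint local alternatives as in \citet{D03}, and the passage from a confidence region to its envelope as in \citet{DKM09}. That sharp constants for supremum norms come from extremal problems in $L^2$ is familiar from \citet{Do94}.

\section{Construction of the bands}
\label{sec:Construction}

Sign tests count observations in half-strips. To transfer information between levels, we count them in bounded strips too. A \emph{block} is a set $B$ of consecutive indices, and a \emph{rectangle} is a set $R = B \times I$ with a block $B$ and an interval $I \subset \R$. Identifying distribution functions with measures, we write
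\[
	N(R) := \#\{i \in B \colon Y_i \in I\}, \qquad G(R) := \sum_{i \in B} G(I \,|\, X_i) .
\]
Observed and expected counts are compared by means of
\[
	\phi(N,\mu) \ := \ N \log(N/\mu) - N + \mu \ \ge \ (\sqrt{N} - \sqrt{\mu})^2 ,
\]
where $\phi(0,\mu) := \mu$, and $\phi(N,0) := \infty$ for $N > 0$.

\begin{Lemma}
\label{lem:Deviance}
Let $R_1,\ldots,R_\ell$ be fixed disjoint rectangles, and let $D := \sum_j \phi(N(R_j),F(R_j))$. Then $\Ex e^{\theta D} \le (2/(1-\theta))^\ell$ for $0 < \theta < 1$. If $\ell = 1$, then $\Pr(D \ge z) \le 2e^{-z}$ for $z \ge 0$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Deviance}]
We use an orthant argument similar to that of \citet{MCP14}. Write $N_j = N(R_j)$ and $\mu_j = F(R_j)$, without loss of generality $\mu_j > 0$. Independence and the inequality $1+t \le e^t$ give
\[
	\Ex \exp\Bigl( \sum_j t_j N_j \Bigr) \ \le \ \exp\Bigl( \sum_j \mu_j (e^{t_j} - 1) \Bigr) \quad\text{for } t \in \R^\ell .
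\]
For $\sigma \in \{-1,1\}^\ell$ let $D_j^\sigma := \phi(N_j,\mu_j) 1_{[\sigma_j (N_j - \mu_j) \ge 0]}$. If $z_j > 0$, the event $[D_j^\sigma \ge z_j]$ is empty or equal to $[\sigma_j N_j \ge \sigma_j \nu_j]$, where $\phi(\nu_j,\mu_j) = z_j$ and $\sigma_j(\nu_j - \mu_j) > 0$. Apply Markov's inequality with $t_j = \log(\nu_j/\mu_j)$, passing to the limit if $\nu_j = 0$, and with $t_j = 0$ if $z_j = 0$. This yields
\[
	\Pr(D_j^\sigma \ge z_j \text{ for all } j) \ \le \ \exp\Bigl( - \sum_j z_j \Bigr) \quad\text{for } z \in [0,\infty)^\ell ,
\]
which implies the second claim. It also implies that $\Ex \prod_j e^{\theta D_j^\sigma} \le \bigl( \int_0^\infty \min(1, r^{-1/\theta}) \, dr \bigr)^\ell = (1-\theta)^{-\ell}$. Summing over $\sigma$ proves the first claim.
\end{proof}

\paragraph{A confidence region.}
Our first requirement on a candidate $G$ for $F$ is that
\begin{equation}
\label{eq:R}
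	\bigl| \sqrt{N(R)} - \sqrt{G(R)} \bigr| \ \le \ \sqrt{2} + \sqrt{\log(8n^4/\alpha)} \quad\text{for all rectangles } R .
\end{equation}
To obtain sharp constants, we also combine neighbouring rectangles. For integers $k \ge 2$, $m \in \{1,2,4,8,\ldots\}$ and $j \ge 0$ with $(j+k+1)m \le n$, consider the blocks
\[
	B_t := \{(j+t)m+1,\ldots,(j+t+1)m\}, \quad 0 \le t \le k .
\]
The minimal sample quantiles of $(Y_i)_{i \in B_0}$ at levels $1/k,\ldots,(k-1)/k$ cut $\R$ into left-open intervals $I_1,\ldots,I_k$, some of which may be empty. The $k^2$ rectangles $B_t \times I_r$, $1 \le t,r \le k$, form a \emph{table} $T$. Given weights $\pi_T \ge 0$ with sum at most one, the second requirement is that for all tables with $\pi_T > 0$,
\begin{equation}
\label{eq:D}
	D_T(G) := \sum_{R \in T} \phi(N(R),G(R)) \ \le \ (1 + 1/k) \Bigl( \log \frac{2}{\alpha \pi_T} + k^2 \log(2k+2) \Bigr) .
\end{equation}
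Let $\CC$ be the set of all $G \in \MM_\Gamma$ satisfying \eqref{eq:R} and \eqref{eq:D}.

\paragraph{The multiscale band.}
Take $\pi_T := 2^{-k} m / (n \log_2(2n))$. For $\gamma \in \Gamma$ and $x \in \XX$, let $L(x,\gamma)$ and $U(x,\gamma)$ be the infimum and supremum of $q(x)$ over all isotonic $\gamma$-quantile curves $q$ of all $G \in \CC$. Here $\inf \emptyset = \infty$ and $\sup \emptyset = -\infty$.

\paragraph{A band with prescribed shape.}
Suppose that a set $K = [a_o,b_o] \times \Gamma_o \subset \XX \times \Gamma$ and a function $\omega : K \to (0,\infty)$ are given. Let $i(x) := \#\{i \colon X_i \le x\}$. We set aside the observations whose index is a multiple of $\lceil \log n \rceil$. Let $\hat{Q}(x,\gamma)$ be the minimal sample $\gamma$-quantile of those among them with $|i - i(x)| \le n^{3/4}$.

The other observations are renumbered, with $n$ and $i(x)$ adjusted accordingly. From them we compute bounds $L^{\rm loc}(x,\gamma)$ and $U^{\rm loc}(x,\gamma)$ in the same way as $L$ and $U$, but with weights depending on $x$: we set $\pi_T := 2^{-k}/(k \log_2(2n))$ if $i(x) \in B_1 \cup \cdots \cup B_k$, and $\pi_T := 0$ otherwise. Finally, on $K$ we define
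\[
	L^* := \hat{Q} - \hat{r} \omega, \quad U^* := \hat{Q} + \hat{r} \omega, \quad\text{where}\quad
	\hat{r} := \sup_K \frac{\max(\hat{Q} - L^{\rm loc}, U^{\rm loc} - \hat{Q}, 0)}{\omega} .
\]
This is an application of the intersection-union principle \citep{B82}.

\begin{Theorem}
\label{thm:Coverage}
Let $F \in \MM_\Gamma$, and for each $\gamma \in \Gamma$ let $Q(\cdot,\gamma)$ be an isotonic $\gamma$-quantile curve of $F$. Then
\[
	\Pr(L \le Q \le U \text{ on } \XX \times \Gamma) \ \ge \ 1 - \alpha
	\quad\text{and}\quad
	\Pr(L^* \le Q \le U^* \text{ on } K) \ \ge \ 1 - \alpha .
\]
\end{Theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Coverage}]
Fix a block $B$ and let $\mu := F(B \times \cdot)$. At most $\#B - 1$ points cut $\R$ into singletons and open intervals, the latter having $\mu$-mass at most one. There are at most $2n^2$ unions of consecutive pieces. By Lemma~\ref{lem:Deviance}, with probability at least $1 - \alpha/2$, the inequality $|\sqrt{N(B \times I)} - \sqrt{F(B \times I)}| \le \sqrt{\log(8n^4/\alpha)}$ holds for all $B$ and all such unions $I$. An arbitrary interval lies between two such unions, the smaller one possibly empty, whose masses differ by at most two. Hence $F$ satisfies \eqref{eq:R} on this event.

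For a table $T$, condition on $(Y_i)_{i \in B_0}$ and apply Lemma~\ref{lem:Deviance} with $\theta = k/(k+1)$. This shows that $F$ violates \eqref{eq:D} with probability at most $\alpha\pi_T/2$. Both systems of weights have sum at most one, so $\Pr(F \in \CC) \ge 1 - \alpha$ for either of them. This proves the first claim.

For the second claim, condition on $\hat{Q}$, and let $r_* := \sup_K |\hat{Q} - Q|/\omega$. For any $r < r_*$, choose a point of $K$ at which $|\hat{Q} - Q| > r\omega$. With probability at least $1-\alpha$ we have $L^{\rm loc} \le Q \le U^{\rm loc}$ at this point, and then $\hat{r} > r$. Letting $r \uparrow r_*$ gives $\Pr(\hat{r} \ge r_*) \ge 1-\alpha$.
\end{proof}

\paragraph{Invariance and computation.}
The band $(L,U)$ is equivariant under increasing bijections of the response axis. Thus each bound is infinite or equal to one of the $Y_i$, selected by the ranks of the data. For $\Gamma = (0,1)$, the region $\CC$ is described by polynomially many convex inequalities for the masses which the $G(\cdot\,|\,X_i)$ assign to the observed responses and to the gaps between them. We have not looked for a fast algorithm. The critical values were chosen for simple proofs, and we do not claim an improvement over sign-based bands in moderate samples.

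\section{Asymptotics}
\label{sec:Asymptotics}

From now on, $\XX = (0,1)$ and $X_i = i/(n+1)$. The level $\alpha$ and the family $F$ are fixed, $\rho_n = \log(n)/n$ and $\delta_n := \rho_n^{1/3}$. In this section we work under two assumptions.

\textbf{(A)} The quantile function $Q(x,u) := F^{-1}(u\,|\,x)$ is continuously differentiable on $(0,1)^2$ with $\partial_u Q > 0$ and $\partial_x Q \ge 0$.

\textbf{(B)} $K = [a_o,b_o] \times \Gamma_o$ with $0 < a_o < b_o < 1$ and a nonempty compact set $\Gamma_o \subset \Gamma$. On $K$, the function $\omega$ is continuous and $\partial_x Q > 0$.

These assumptions concern only the family at which widths are evaluated. All bands have to be honest on the whole of $\MM_\Gamma$. The central quantity is
\[
	d_x(u) \ := \ \frac{\partial_x Q(x,u)}{\partial_u Q(x,u)} \ = \ - \partial_x F(y\,|\,x) \big|_{y = Q(x,u)} ,
\]
which measures the slack in the order constraint at level $u$.

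\paragraph{A variational problem.}
Fix $(x,\gamma) \in K$ and write $d = d_x$. Consider functions $h(s,u) = \int_0^u w(s,v)\,dv$, where $w \in L^2((0,\infty) \times (0,1))$ and $h(\cdot,1) = 0$ almost everywhere. The \emph{energy} of $h$ is $\|w\|^2 = \iint w^2$. We call $h$ \emph{admissible with height $a > 0$} if for every $u \in \Gamma$ the function
\[
	s \ \mapsto \ h(s,u) + s \, d(u)
\]
coincides almost everywhere with an isotonic function, and if for $u = \gamma$ the latter is at least $a$. One should think of $\delta_n h(s,u)$ as a perturbation of $F(\cdot\,|\,x - s\delta_n)$ at its $u$-quantile. Let $J_\Gamma(x,\gamma)$ be the infimum of the energy over all admissible functions with height one. The substitution $a h(s/a,u)$ shows that the infimum for height $a$ is $a^3 J_\Gamma(x,\gamma)$.

For height one, the Cauchy--Schwarz inequality gives
\[
	\int_0^1 w(s,u)^2 \, du \ \ge \ \frac{h(s,\gamma)^2}{\gamma(1-\gamma)} \ \ge \ \frac{((1 - s d(\gamma))^+)^2}{\gamma(1-\gamma)} ,
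\]
with equality for
\begin{equation}
\label{eq:tent}
	h(s,u) = (1 - s d(\gamma))^+ \psi_\gamma(u), \qquad \psi_\gamma(u) := \min\Bigl( \frac{u}{\gamma}, \frac{1-u}{1-\gamma} \Bigr) .
\end{equation}
Consequently, $J_\Gamma \ge J_{\{\gamma\}} = 1/(3\gamma(1-\gamma) d(\gamma))$. Replacing $\psi_\gamma$ with a narrow tent and $d(\gamma)$ with $d(\gamma)/2$ shows that $J_\Gamma < \infty$. Now we define
\[
	e_\Gamma := \frac{J_{\{\gamma\}}}{J_\Gamma} \in (0,1]
	\qquad\text{and}\qquad
	\Delta := \partial_u Q \cdot \Bigl( \frac{2}{3 J_\Gamma} \Bigr)^{1/3} ,
\]
so that $\Delta(x,\gamma) \delta_n$ is the quantity \eqref{eq:intro}.

\begin{Theorem}
\label{thm:Main}
Suppose that (A) and (B) hold, and let $\Delta_\omega := \sup_K \Delta/\omega$.

\noindent
(i) Let $(\tilde{L},\tilde{U})$ be any sequence of bands on $K$ which, for each single level $\gamma \in \Gamma_o$, are honest on $\MM_\Gamma$. Then for every $\eps > 0$,
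\[
	\liminf_{n \to \infty} \, \Pr\Bigl( \sup_K \frac{Q - \tilde{L}}{\omega} \ge (1-\eps) \Delta_\omega \delta_n \Bigr) \ \ge \ 1 - \alpha ,
\]
and the same holds with $\tilde{U} - Q$ in place of $Q - \tilde{L}$.

\noindent
(ii) At each fixed point of $K$,
\[
	\max(Q - L, U - Q) \ \le \ (1 + o_p(1)) \, \Delta \, \delta_n .
\]
With $2^{2/3} \Delta$ in place of $\Delta$, this holds uniformly on $K$.

\noindent
(iii) If $Q$ is twice continuously differentiable, then
\[
	\sup_K \frac{\max(Q - L^*, U^* - Q)}{\omega} \ \le \ (1 + o_p(1)) \, \Delta_\omega \delta_n .
\]
\end{Theorem}

Parts~(i) and (iii) determine the optimal weighted supremum distance to first order. They also show that covering all levels in $\Gamma_o$ simultaneously costs nothing to this order. We do not claim that $\Delta \delta_n$ is a lower bound at a single point or on average over $x$. The factor $2^{2/3}$ in part~(ii) appears in Theorem~4.3 of \citet{D03} as well.

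The proof rests on two lemmas. The first one provides smooth, nearly least favourable perturbations.

\begin{Lemma}
\label{lem:Smooth}
Let $(x,\gamma) \in K$, $a > 0$ and $E > a^3 J_\Gamma(x,\gamma)$. There is an infinitely differentiable function $h \ge 0$ with compact support in $[0,\infty) \times (0,1)$ and energy less than $E$ such that $h(0,\gamma) > a$ and
\[
	\partial_s h(s,u) + d_x(u) \ > \ 0 \quad\text{whenever } (s,u) \in \operatorname{supp}(h), \ u \in \Gamma .
\]
Moreover, $\Delta$ is lower semicontinuous on $K$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Smooth}]
Start with an admissible function $h_0$ with height greater than $a$ and energy less than $E$. Replacing $s$ with $(1-\eta)s$ for a small $\eta > 0$, we may assume that $h_0$ is admissible for $\tilde{d} := (1-\eta) d_x$.

Let $h_1(s,u)$ be the average of $h_0(s+t,u)$ with respect to a smooth probability density with compact support in $\{0 < t < \eps\}$. Then $h_1$ is continuous on $[0,\infty) \times [0,1]$, vanishes for $u \in \{0,1\}$, and tends to zero uniformly as $s \to \infty$. If $u \in \Gamma$ and $d_x(u) = 0$, then $h_1(\cdot,u)$ is isotonic and therefore nonpositive. Hence $h_2 := (h_1 - \eps)^+$ is supported by a compact set $[0,S] \times V$ with $V \subset (0,1)$ and $d_x > 0$ on $V \cap \Gamma$. For $u \in \Gamma$, the function $h_2 + s\tilde{d} = \max(h_1 - \eps + s\tilde{d}, s\tilde{d})$ is still isotonic in $s$.

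Averaging once more in $s$ yields a function $h_3$, supported by $[0,S] \times V$, whose derivative $\partial_s h_3$ is continuous and at least $-\tilde{d}(u)$ for $u \in \Gamma$. Let $h$ be the convolution of $h_3$ in $u$ with a narrow smooth probability density. This changes $h_3$ and $\partial_s h_3$ uniformly by as little as we please. Since $\Gamma$ is relatively closed, $d_x$ is bounded away from zero on the part of $\Gamma$ near $V$, so the strict inequality follows. None of the steps from $h_0$ to $h$ increases the energy, and the loss of height can be made arbitrarily small.

By compactness and continuity, the same $h$ is admissible with height $a$ at all points of $K$ close to $(x,\gamma)$. Thus $J_\Gamma$ is upper semicontinuous, and $\Delta$ is lower semicontinuous.
\end{proof}

The second lemma shows that every family in the confidence region, however irregular, looks locally like an admissible perturbation of $F$. Let $\EE_n$ be the event that $F$ satisfies \eqref{eq:R} and \eqref{eq:D} with the multiscale weights and with $1/\log n$ in place of $\alpha$. Then $\Pr(\EE_n) \to 1$. On $\EE_n$, every $G$ satisfying \eqref{eq:R} obeys
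\begin{equation}
\label{eq:R2}
	|N(R) - F(R)| + |G(R) - F(R)| \ \le \ C \bigl( \sqrt{F(R) \log n} + \log n \bigr)
\end{equation}
for all rectangles $R$, where $C$ depends only on $\alpha$.

For $x \in [a_o,b_o]$, fixed $k$ and large $n$, let $T_{n,k}(x)$ be the table with $k^2$ cells for which $m \in (k^{-1/2} n\delta_n, 2k^{-1/2} n\delta_n]$ and $i(x) \in B_{\lceil k/2 \rceil}$.

\begin{Lemma}
\label{lem:Limit}
Along some sequence of sample sizes, consider data sets in $\EE_n$, points $(x_n,\gamma_n) \to (x_o,\gamma)$ in $K$, and families $G_n \in \MM_\Gamma$ satisfying \eqref{eq:R}. Let $a, \kappa > 0$. Suppose that $G_n$ has an isotonic $\gamma_n$-quantile curve $q_n$ with $q_n(x_n) \le Q(x_n, \gamma_n - a\delta_n)$, and that for each $k$ and $T = T_{n,k}(x_n)$,
\begin{equation}
\label{eq:kappa}
	\bigl( \sqrt{D_T(G_n)} + \sqrt{D_T(F)} \bigr)^2 \ \le \ (1 + 1/k + o(1)) \, \frac{\kappa \log n}{3} .
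\end{equation}
Then $a^3 J_\Gamma(x_o,\gamma) \le 2\kappa/3$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Limit}]
\emph{Step 1: A local limit.}
For $0 \le s \le t$ let $B_n(s,t) := \{i \colon s \le (x_n - X_i)/\delta_n < t\}$. About the design we use only that its points are distinct and that
\begin{equation}
\label{eq:design}
	\# B_n(s,t) \ = \ (t - s + o(1)) \, n\delta_n \quad\text{locally uniformly in } (s,t) .
\end{equation}
The distribution function $F_o := F(\cdot\,|\,x_o)$ is continuous, and $F(\cdot\,|\,x) \to F_o$ weakly, hence uniformly, as $x \to x_o$. Let $\nu_n(R) := (G_n(R) - F(R))/(n\delta_n^2)$. Since $\log n = n\delta_n^3$, inequality \eqref{eq:R2} gives
\[
	|\nu_n(B_n(s,t) \times I)| \ \le \ C \sqrt{(t-s) F_o(I)} + o(1) ,
\]
uniformly in all intervals $I$ and locally uniformly in $(s,t)$. Put
\[
	H_n(s,u) \ := \ \nu_n \bigl( B_n(0,s) \times (-\infty, Q(x_o,u)] \bigr)
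\]
for $0 < u < 1$, and $H_n(s,0) = H_n(s,1) := 0$. By the preceding bound, these functions are asymptotically equicontinuous and bounded on compact sets. After passing to a subsequence, they converge locally uniformly to a continuous function $H$ on $[0,\infty) \times [0,1]$, which vanishes if $s = 0$ or $u \in \{0,1\}$. The same bound shows that
\begin{equation}
\label{eq:conv}
	\nu_n(B_n(s_n,t_n) \times I_n) \ \to \ H(t,u) - H(s,u)
\end{equation}
whenever $s_n \to s$, $t_n \to t$, and the $I_n$ are open or closed left half-lines with $F_o(I_n) \to u$.

\emph{Step 2: The energy.}
Fix a large $k$, and consider the cells of $T_{n,k}(x_n)$ whose blocks precede $B_{\lceil k/2 \rceil}$. These blocks have the form $B_n(s,t)$. Along a further subsequence, their endpoints converge to a grid with mesh between $k^{-1/2}$ and $2k^{-1/2}$, which starts in $[0,2k^{-1/2}]$ and extends at least to $(k/2-1)k^{-1/2}$. By \eqref{eq:R2}, the empirical distribution function of $(Y_i)_{i \in B_0}$ converges uniformly to $F_o$, so the value of $F_o$ at the $r$-th cut point tends to $r/k$.

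Thus each cell $R$ corresponds to a limiting rectangle $R'$ in the $(s,u)$-plane, with area $|R'| > 0$. By \eqref{eq:conv}, $\nu_n(R)$ converges to the increment $H(R')$ of $H$ over $R'$. By \eqref{eq:R2}, each of $N(R)$, $F(R)$ and $G_n(R)$ equals $(1+o(1)) n\delta_n |R'|$. Since $\phi(N,\mu) = (1+o(1)) (N-\mu)^2/(2\mu)$ as $N/\mu \to 1$, the triangle inequality gives
\[
	\log(n) \sum_R \frac{\nu_n(R)^2}{2|R'|}
	\ = \ \sum_R \frac{(G_n(R) - F(R))^2}{2 n\delta_n |R'|}
	\ \le \ (1+o(1)) \bigl( \sqrt{D_T(G_n)} + \sqrt{D_T(F)} \bigr)^2 .
\]
Let $w_k$ be equal to $H(R')/|R'|$ on each $R'$ and zero elsewhere. Then $\|w_k\|^2 \le (1+1/k) 2\kappa/3$ by \eqref{eq:kappa}. Continuity of $H$ implies that $\int_0^s \int_0^u w_k \to H(s,u)$ as $k \to \infty$. A weak limit point $w$ of $(w_k)$ therefore defines a function $h(s,u) = \int_0^u w(s,v)\,dv$ with energy at most $2\kappa/3$ and
\[
	H(s,u) \ = \ \int_0^s h(r,u) \, dr \quad\text{for all } (s,u) .
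\]
In particular, $h(\cdot,1) = 0$ almost everywhere.

\emph{Step 3: Admissibility.}
For $s < t$ let $M_u(s,t)$ be the mean of $h(r,u) + r d_{x_o}(u)$ over $r \in (s,t)$. Suppose that $y_n \to Q(x_o,u)$, where $0 < u < 1$. By (A), $F(y\,|\,x)$ is continuously differentiable near $(x,y) = (x_o,Q(x_o,u))$. Together with \eqref{eq:design} and \eqref{eq:conv}, this gives
\begin{equation}
\label{eq:expansion}
	\frac{1}{\# B_n(s,t)} \sum_{i \in B_n(s,t)} G_n(y_n \,|\, X_i)
	\ = \ F(y_n\,|\,x_n) + \delta_n \bigl( M_u(s,t) + o(1) \bigr) ,
\end{equation}
and likewise with $G_n(y_n- \,|\, X_i)$ on the left.

First take $u = \gamma$ and $y_n = Q(x_n,\gamma_n - a\delta_n)$. For $X_i \le x_n$ we have $q_n(X_i) \le y_n$, so the left side of \eqref{eq:expansion} is at least $\gamma_n$. Hence $M_\gamma(s,t) \ge a$ for all $s < t$.

Next let $u \in \Gamma$ and $0 \le r < s < t$. Let $y_n$ be the value at $x_n - s\delta_n$ of an isotonic $u$-quantile curve of $G_n$. Then
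\[
	G_n(y_n- \,|\, X_i) \ \le \ u \ \le \ G_n(y_n \,|\, X_j) \quad\text{for } i \in B_n(r,s), \ j \in B_n(s,t) .
\]
By \eqref{eq:R2}, the averages of the two outer terms both equal $F_o(y_n) + o(1)$. Thus $F_o(y_n) \to u$, that is, $y_n \to Q(x_o,u)$. Now \eqref{eq:expansion} yields $M_u(r,s) \le M_u(s,t)$. So the primitive of $s \mapsto h(s,u) + s d_{x_o}(u)$ is convex. We conclude that $h$ is admissible with height $a$, which proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Main}]
We treat the lower boundaries. For the upper ones, reflect the arguments by $(x,y,u) \mapsto (1-x,-y,1-u)$. This does not change $J_\Gamma$, and the tables $T_{n,k}(x)$ extend to both sides of $x$.

For part~(i), fix $(x_o,\gamma) \in K$ and $a > 0$ with $a^3 J_\Gamma(x_o,\gamma) < 2/3$. Take $h$ from Lemma~\ref{lem:Smooth}, with energy $E < 2/3$. Let $I \subset [a_o,b_o]$ be a short nondegenerate interval containing $x_o$. For $z \in I$ define $G_z(y\,|\,x) := \Psi_x(F(y\,|\,x))$, where
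\[
	\Psi_x(v) \ := \ v + \delta_n h\bigl( (z-x)/\delta_n, v \bigr) \quad\text{if } x \le z ,
\]
and $\Psi_x(v) := v$ if $x > z$. For large $n$, each $\Psi_x$ is an increasing bijection of $[0,1]$. The $u$-quantile curve of $G_z$ is $Q(x,v)$ with $v = v(x) := \Psi_x^{-1}(u)$, and $0 \le u - v = O(\delta_n)$. For $x < z$ and $s = (z-x)/\delta_n$, its derivative equals
\[
	\partial_u Q(x,v) \Bigl( d_x(v) + \frac{\partial_s h(s,v)}{1 + \delta_n \partial_u h(s,v)} \Bigr) .
\]
This is nonnegative if $(s,v) \notin \operatorname{supp}(h)$. If $(s,v) \in \operatorname{supp}(h)$ and $u \in \Gamma$, it is positive by Lemma~\ref{lem:Smooth} and compactness, provided that $I$ is short enough and $n$ is large. At $z$ the curve can only jump upwards. Hence $G_z \in \MM_\Gamma$. Since $h(0,\gamma) > a$, the $\gamma$-quantile of $G_z(\cdot\,|\,z)$ is eventually at most $Q(z,\gamma - a\delta_n)$.

Under $F$, the variables $V_i := F(Y_i\,|\,X_i)$ are independent and uniformly distributed. The likelihood ratio of $G_z$ with respect to $F$ is
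\[
	\Lambda_z \ = \ \prod_{i \colon X_i \le z} \bigl( 1 + \delta_n \partial_u h((z - X_i)/\delta_n, V_i) \bigr) .
\]
Choose $\eta \in (0,1)$ with $(1+\eta)E < 2/3$. A Taylor expansion of the $O(n\delta_n)$ nontrivial factors gives $\Ex \Lambda_z^{1+\eta} = n^{\eta(1+\eta)E/2 + o(1)}$, uniformly in $z$. We can choose $M = n^{1/3 + o(1)}$ points $z \in I$ for which the $\Lambda_z$ depend on disjoint sets of observations. Let $\bar{\Lambda}$ be the average of these ratios. The inequality $\Ex |\sum_j Z_j|^{1+\eta} \le 2 \sum_j \Ex |Z_j|^{1+\eta}$ for independent centred variables \citep{vBE65} yields
\[
	\Ex |\bar{\Lambda} - 1|^{1+\eta} \ \le \ M^{-\eta} \, n^{\eta(1+\eta)E/2 + o(1)} \ \to \ 0 .
\]
Consider the event that $\tilde{L}(z,\gamma) \le Q(z,\gamma - a\delta_n)$ for at least one of the $M$ points. By honesty, it has probability at least $1-\alpha$ under each $G_z$. Hence its probability under $F$ is at least $1 - \alpha - \Ex|\bar{\Lambda} - 1|$. On this event,
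\[
	\sup_K \frac{Q - \tilde{L}}{\omega} \ \ge \ (a + o(1)) \, \delta_n \inf_{z \in I} \frac{\partial_u Q(z,\gamma)}{\omega(z,\gamma)} .
\]
Part~(i) follows if we choose $(x_o,\gamma)$ to nearly maximize $\Delta/\omega$, take $a^3$ close to $2/(3J_\Gamma(x_o,\gamma))$, and take $I$ short.

For parts~(ii) and (iii), note that the critical value in \eqref{eq:D} for $T = T_{n,k}(x)$ is
\[
	(1 + 1/k + o(1)) \log(n)/3
\]
for the multiscale weights, whether the level is $\alpha$ or $1/\log n$. For the local weights at $x$ it is $o(\log n)$. So on $\EE_n$, condition \eqref{eq:kappa} holds with $\kappa = 4$ for all families defining $L$, and with $\kappa = 1$ for all families defining $L^{\rm loc}(x_n,\cdot)$.

Fix $\eps > 0$ and let $\kappa = 4$. Suppose that for infinitely many $n$ there are a data set in $\EE_n$ and a point $(x_n,\gamma_n) \in K$ at which $Q - L > (1+\eps) \kappa^{1/3} \Delta \delta_n$. We may assume that $(x_n,\gamma_n) \to (x_o,\gamma)$. As $\Delta$ is lower semicontinuous, the definition of $L$ provides families $G_n$ to which Lemma~\ref{lem:Limit} applies with
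\[
	a \ = \ (1 + \eps/2) \bigl( 2\kappa / (3J_\Gamma(x_o,\gamma)) \bigr)^{1/3} .
\]
This is a contradiction, and the uniform claim of part~(ii) follows.

For fixed $x$ and $k$, Lemma~\ref{lem:Deviance} gives $D_{T_{n,k}(x)}(F) = O_p(1)$. If $k_n \to \infty$ slowly enough, we may therefore add to $\EE_n$ the requirement that $D_{T_{n,k}(x)}(F) \le \sqrt{\log n}$ for all $k \le k_n$, and its probability still tends to one. Then the preceding argument with $x_n = x$ and $\kappa = 1$ proves the pointwise claim.

Finally, setting aside every $\lceil \log n \rceil$-th observation preserves \eqref{eq:design} and changes the sample size by a factor $1 + o(1)$. The same argument with $\kappa = 1$, applied to the remaining observations, shows that
\[
	\max(Q - L^{\rm loc}, U^{\rm loc} - Q) \ \le \ (1 + o_p(1)) \Delta \delta_n \quad\text{uniformly on } K .
\]
It remains to prove that $\sup_K |\hat{Q} - Q| = o_p(\delta_n)$. The number of observations used for $\hat{Q}(x,\cdot)$ is of order $n^{3/4}/\log n$. By \eqref{eq:R2}, applied to the observations set aside, their empirical distribution function is within $O_p(n^{-3/8} \log n)$ of its expectation, uniformly in $x$ and $y$. Their design points lie within $O(n^{-1/4})$ of $x$ and have mean $x + O(\rho_n)$. Near $\{(x,Q(x,\gamma)) \colon (x,\gamma) \in K\}$, the function $F(y\,|\,x)$ is twice continuously differentiable, so there this expectation is $F(y\,|\,x) + O(n^{-1/2})$. Since $\partial_y F$ is bounded away from zero there, we obtain $\sup_K |\hat{Q} - Q| = O_p(n^{-3/8} \log n)$.
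\end{proof}

\paragraph{Evaluating the efficiency.}
Fix $(x,\gamma) \in K$ and $d = d_x$. Let $d_-$ be the largest convex function on $[0,\gamma]$ which vanishes at $0$ and is at most $d$ on $\Gamma \cap (0,\gamma]$. Let $d_+$ be the largest convex function on $[\gamma,1]$ which vanishes at $1$ and is at most $d$ on $\Gamma \cap [\gamma,1)$. Put
\[
	A_- := \int_0^\gamma |d_-'(u)|^{1/2} \, du , \qquad A_+ := \int_\gamma^1 |d_+'(u)|^{1/2} \, du .
\]

\begin{Theorem}
\label{thm:Efficiency}
Under (A) and (B), $J_\Gamma(x,\gamma) \ge (A_-^{-2} + A_+^{-2})/3$. Moreover:

\noindent
(i) $e_\Gamma(x,\gamma) = 1$ if, and only if, $d(u) \ge d(\gamma) \psi_\gamma(u)$ for all $u \in \Gamma$.

\noindent
(ii) If $\gamma = 1/2$, and if $\Gamma$ and $d$ are symmetric about $1/2$, then
\[
	e_\Gamma(x,1/2) \ = \ \frac{2}{d(1/2)} \Bigl( \int_0^{1/2} \sqrt{d_-'(u)} \, du \Bigr)^2 .
\]
\end{Theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Efficiency}]
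For $0 < c < d(\gamma)$ and large $M$, the function $(c - M(\gamma - u))^+$ competes in the definition of $d_-$. Hence $d_-$ is nonnegative, isotonic and continuous, with $d_-(\gamma) = d(\gamma)$. Let $b$ be its right derivative. If $d_-$ is not affine on any neighbourhood of $v \in (0,\gamma)$, then $v \in \Gamma$ and $d_-(v) = d(v)$. Otherwise we could replace $d_-$ with a short chord around $v$.

On $(0,\infty) \times (0,\gamma)$ define
\[
	W(s,u) := \tfrac{1}{2} \bigl( (1 - s\sqrt{b(u)})^+ \bigr)^2 , \qquad
	w_*(s,u) := - \partial_s W(s,u) = \bigl( \sqrt{b(u)} - s \, b(u) \bigr)^+ .
\]
With all double integrals taken over this set, $\iint w_*^2 = A_-/3$ and $\iint W b = A_-/6$. Let $h$ be smooth with compact support in $[0,\infty) \times (0,1)$ and admissible with height $A_-$. Integration by parts in $s$ gives
\[
	\iint w_* \, \partial_u h \ = \ \frac{h(0,\gamma)}{2} + \iint W \, \partial_u \partial_s h .
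\]
For $s, t > 0$, a nonempty set $\{u \colon W(s,u) > t\}$ has the form $\{b < c\}$. So it is an interval with endpoints $0$ and $v$, where $v = \gamma$ or $d_-$ is not affine near $v$. In both cases $v \in \Gamma$ and $d(v) = d_-(v)$, whence
\[
	\int_0^v \partial_u \partial_s h(s,u) \, du \ = \ \partial_s h(s,v) \ \ge \ - d(v) \ = \ - \int_0^v b(u) \, du .
\]
Integrating over $t$ and $s$, we obtain $\iint W \partial_u \partial_s h \ge - A_-/6$. Thus $\iint w_* \partial_u h \ge A_-/3$, and the Cauchy--Schwarz inequality gives $\iint (\partial_u h)^2 \ge A_-/3$. After rescaling to height one, this bound becomes $A_-^{-2}/3$. The same argument applies on $(\gamma,1)$. By Lemma~\ref{lem:Smooth}, it suffices to consider smooth $h$, so the first claim follows.

As to part~(i), if $d \ge d(\gamma)\psi_\gamma$ on $\Gamma$, then the function in \eqref{eq:tent} is admissible, and $J_\Gamma = J_{\{\gamma\}}$. Conversely, $A_-^2 \le \gamma d(\gamma)$ and $A_+^2 \le (1-\gamma) d(\gamma)$ by the Cauchy--Schwarz inequality. If $J_\Gamma = J_{\{\gamma\}}$, the first claim forces equality in both. Then $d_-$ and $d_+$ are affine, so $d \ge d(\gamma)\psi_\gamma$ on $\Gamma$.

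For part~(ii), extend $w_*$ by $w_*(s,1-u) := -w_*(s,u)$, and let $h_*(s,u) := \int_0^u w_*(s,v)\,dv$. For $u \le 1/2$, the function $h_*(\cdot,u) = h_*(\cdot,1-u)$ has Lipschitz constant at most $\int_0^u b = d_-(u)$. So $h_*$ is admissible with height $A_-$ and energy $2A_-/3$. Hence $J_\Gamma = 2A_-^{-2}/3$, while $J_{\{1/2\}} = 4/(3d(1/2))$.
\end{proof}

\section{Examples}
\label{sec:Examples}

We now consider i.i.d.\ errors, that is,
\begin{equation}
\label{eq:location}
	F(y\,|\,x) \ = \ F_0(y - g(x)) ,
\end{equation}
where $F_0$ is a continuous distribution function, and $g$ is continuously differentiable on $[0,1]$ with $g' > 0$. The bands do not use this structure. If $F_0$ has a density $f_0$ which is continuous and positive on $\{0 < F_0 < 1\}$, then (A) holds with $d_x(u) = g'(x) f_0(F_0^{-1}(u))$. Multiplying $d$ by a constant merely rescales $s$, so the efficiency $e_\Gamma(\gamma)$ depends neither on $x$ nor on $g$. Recall that $F_0$ is bi-log-concave if $\log F_0$ and $\log(1 - F_0)$ are concave.

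\begin{Corollary}
\label{cor:BLC}
In model \eqref{eq:location}, let $F_0$ have a density which is continuous and positive on $\{0 < F_0 < 1\}$. Then $e_{(0,1)}(\gamma) = 1$ for all $\gamma \in (0,1)$ if, and only if, $F_0$ is bi-log-concave.
\end{Corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:BLC}]
The condition in Theorem~\ref{thm:Efficiency}~(i) holds for all $\gamma$ exactly if $d(u)/u$ is antitonic and $d(u)/(1-u)$ is isotonic. This means that $f_0/F_0$ is antitonic and $f_0/(1-F_0)$ is isotonic on $\{0 < F_0 < 1\}$.
\end{proof}

Thus for Gaussian, logistic or Laplace errors, the optimal distance in Theorem~\ref{thm:Main} is the same whether one curve or all curves are assumed to be isotonic. For every Student distribution it is strictly smaller at some levels. Theorem~\ref{thm:Efficiency}~(ii) yields the following values for the median.

\paragraph{Three quartile curves.}
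Let $\Gamma = \{1/4,1/2,3/4\}$, let $f_0$ be symmetric, and put $r := d(1/4)/d(1/2)$. Then $e_\Gamma(1/2) = 1/2 + \sqrt{r(1-r)}$ if $r < 1/2$, and $e_\Gamma(1/2) = 1$ otherwise.

\paragraph{Pareto tails.}
For $f_0(t) = (\nu/2)(1 + |t|)^{-\nu-1}$ with $\nu > 0$, the function $d(u)$ is proportional to $u^{1+1/\nu}$ on $(0,1/2]$. Hence $e_{(0,1)}(1/2) = 1 - (2\nu+1)^{-2}$.

\paragraph{Measurements of mixed precision.}
Let $F_0$ correspond to $\lambda \mathcal{N}(0,\sigma^2) + (1-\lambda) \mathcal{N}(0,1)$ with $0 < \lambda < 1$. As $\sigma \to 0$, the isotonic functions $d/d(1/2)$ on $(0,1/2]$ converge uniformly. The limit vanishes up to $(1-\lambda)/2$ and is concave from there on. So the convex minorants converge uniformly to a function with slope $2/\lambda$ on an interval of length $\lambda/2$ and slope zero elsewhere. Their derivatives converge almost everywhere and, by Scheff\'e's theorem, in $L^1$. Therefore $e_{(0,1)}(1/2) \to \lambda$. For instance, if a tenth of the measurements are very precise, a band which is honest on $\MM_{\{1/2\}}$ needs asymptotically almost ten times as many observations as $(L^*,U^*)$ under stochastic order.

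\paragraph{Error densities with a pole.}
If the error density is unbounded at the quantile, the other levels can improve the rate itself. The multiscale band achieves this without modification.

\begin{Theorem}
\label{thm:Pole}
In model \eqref{eq:location}, let $F_0(0) = \gamma \in \Gamma$ and $p \in (0,1) \setminus \{1/2\}$. Suppose that on some interval $[-t_*,t_*]$, $F_0$ has a density $f_0$ such that $f_0(t)/|t|^{p-1}$ is bounded away from $0$ and $\infty$. Let $0 < a_o < b_o < 1$ and
\[
	r_n \ := \ \begin{cases}
		\rho_n^{1/(1+2p)} & \text{if } \Gamma \text{ is finite}, \\
		\rho_n^{1/(3p)} & \text{if } \Gamma = (0,1) \text{ and } p > 1/2, \\
		\rho_n^{1/(1+p)} & \text{if } \Gamma = (0,1) \text{ and } p < 1/2 .
	\end{cases}
\]
In each of these cases there are constants $c_*, C_* > 0$ with the following properties.

\noindent
(i) With probability tending to one, $g - C_* r_n \le L(\cdot,\gamma)$ and $U(\cdot,\gamma) \le g + C_* r_n$ on $[a_o,b_o]$.

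\noindent
(ii) For any sequence of bands $(\tilde{L},\tilde{U})$ for the level $\gamma$ which are honest on $\MM_\Gamma$,
\[
	\liminf_{n \to \infty} \, \Pr \Bigl( \sup_{[a_o,b_o]} (g - \tilde{L}) \ge c_* r_n \Bigr) \ \ge \ 1 - \alpha ,
\]
and the same holds for $\tilde{U} - g$.
\end{Theorem}

In particular, under stochastic order every band which is honest on $\MM_{\{\gamma\}}$, including that of \citet{DL22}, misses the optimal rate at these families by a power of $n$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:Pole}]
Again we treat the lower boundaries only. The generic constants $c, C > 0$ do not depend on $n$, on $x$, or on the numbers $M$ and $\eta$ below.

For part~(i), we work on $\EE_n$ and fix $G \in \CC$ and $x \in [a_o,b_o]$. Let $\bar{G}_\tau$ and $\bar{F}_\tau$ be the averages of $G(\cdot\,|\,X_i)$ and $F(\cdot\,|\,X_i)$ over $X_i \in (x-\tau,x]$. By \eqref{eq:R2}, for $\rho_n \le \tau \le a_o$ and all intervals $I$,
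\begin{equation}
\label{eq:R3}
	|\bar{G}_\tau(I) - \bar{F}_\tau(I)| \ \le \ C \Bigl( \sqrt{\bar{F}_\tau(I) \rho_n/\tau} + \rho_n/\tau \Bigr) .
\end{equation}
Let $r := M r_n$ with a large constant $M$, and let $y_0 := g(x) - r$. If $\tau \le r/(2\max g')$, then $\bar{F}_\tau(y_0) \le F_0(-r/2) \le \gamma - c r^p$. It suffices to find such a $\tau$ with $(\bar{G}_\tau - \bar{F}_\tau)(y_0) < c r^p$. Indeed, then $G(y_0\,|\,X_i) < \gamma$ for some $X_i \le x$, so every isotonic $\gamma$-quantile curve of $G$ exceeds $y_0$ at $x$.

For finite $\Gamma$, take $\tau = r/(2\max g')$. Then \eqref{eq:R3} bounds the difference by $C\sqrt{\rho_n/r} = C M^{-(1+2p)/2} r^p$, as required.

For $\Gamma = (0,1)$, we alternate between moving the threshold away from the pole and widening the window. Assume that $t_* \le 1$, and put
\[
	t_j := 2^j r, \quad y_j := g(x) + t_j, \quad \tau_j := \rho_n^{1/3} t_j^{(2-p)/3}, \quad \eps_j := \rho_n^{1/3} t_j^{(2p-1)/3}
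\]
for $1 \le j \le \ell$, where $\ell$ is maximal with $t_\ell \le t_*/2$. Since $t_j \ge M \rho_n^{1/(1+p)}$, we have $\tau_j \le M^{-1/3} t_j$ and $\rho_n/\tau_j \le t_j^p$. Let $h_j := \bar{G}_{\tau_j} - \bar{F}_{\tau_j}$. The interval $(y_{j-1},y_j]$ has $\bar{F}_{\tau_j}$-mass at most $C t_j^p$. So \eqref{eq:R3} gives
\[
	h_j(y_{j-1}) \ \le \ h_j(y_j) + C \eps_j \quad (1 \le j \le \ell), \qquad h_\ell(y_\ell) \ \le \ C \eps_\ell .
\]
Stochastic order implies that $\bar{G}_{\tau_j}(y_j) \le \bar{G}_{\tau_{j+1}}(y_j)$. Hence for $1 \le j < \ell$,
\[
	h_j(y_j) - h_{j+1}(y_j) \ \le \ F_0(t_j + C\tau_{j+1}) - F_0(t_j) \ \le \ C \tau_j t_j^{p-1} \ = \ C \eps_j .
\]
Adding these inequalities yields $h_1(y_0) \le C \sum_j \eps_j$, a geometric sum. If $p > 1/2$, it is at most $C\rho_n^{1/3} = C M^{-p} r^p$. If $p < 1/2$, it is at most $C\eps_1 \le C M^{-(1+p)/3} r^p$. So $\tau = \tau_1$ works for large $M$.

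For part~(ii), let $\psi(u) := (1 - |u-\gamma|/\lambda)^+$ with a small $\lambda > 0$. For $z \in [a_o,b_o]$ let $G_z$ be the family with quantile function
\[
	g(x) + F_0^{-1} \bigl( u - \theta(x) \psi(u) \bigr) ,
\]
where $0 \le \theta \le \lambda/2$ and $\theta = 0$ on $(z,1)$. With $\theta = \theta(x)$, the $\chi^2$-divergence of $G_z(\cdot\,|\,x)$ from $F(\cdot\,|\,x)$ equals $\theta^2/(\lambda - \theta) + \theta^2/(\lambda + \theta) \le 3\theta^2/\lambda$. Hence the likelihood ratio satisfies
\[
	\log \Ex \Lambda_z^2 \ \le \ S := 3 \sum_i \theta(X_i)^2/\lambda .
\]
Let $\eta > 0$ be a small constant.

If $\Gamma$ is finite, fix $\lambda$ so small that $\psi$ vanishes on $\Gamma \setminus \{\gamma\}$. For $x \le z$ let $\theta(x) := \bigl( \gamma - F_0(g(z) - \eta r_n - g(x)) \bigr)^+$. Then the $\gamma$-quantile curve of $G_z$ equals $\min(g, g(z) - \eta r_n)$ on $(0,z]$. Thus $G_z \in \MM_\Gamma$, and $S \le C n (\eta r_n)^{1+2p} = C \eta^{1+2p} \log n$.

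If $\Gamma = (0,1)$, let $\theta_n := \eta r_n^p$ and $\theta(x) := \theta_n (1 - (z-x)/\tau)^+$ for $x \le z$. On $[\gamma-\lambda,\gamma+\lambda]$, the function $F_0^{-1}$ has Lipschitz constant at most $C\lambda^{1/p-1}$. So all quantile curves of $G_z$ are isotonic if $\tau$ is a sufficiently large constant multiple of $\theta_n \lambda^{1/p-1}$. We take for $\lambda$ a small constant if $p > 1/2$, and $\lambda := 2\theta_n$ if $p < 1/2$. In both cases $n\tau \to \infty$, and
\[
	S \ \le \ C n \theta_n^3 \lambda^{1/p-2} \ \le \ C \eta^3 \log n .
\]
The $\gamma$-quantile at $z$ is lowered by at least $c\theta_n^{1/p} = c\eta^{1/p} r_n$.

In all cases, $\theta$ is supported by an interval of length $O(\delta_n)$. So for large $n$ there are at least $n^{1/4}$ points $z$ with disjoint supports. Choose $\eta$ such that $S \le \log(n)/5$. Then the average of the corresponding ratios $\Lambda_z$ has mean one and variance at most $n^{1/5 - 1/4} \to 0$. The claim follows from honesty, as in the proof of Theorem~\ref{thm:Main}~(i).
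\end{proof}

\end{document}
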